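# The Price of Delay in Bandit Nonsubmodular Optimization: Nearly Optimal Adaptivity and Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an $\alpha$-weakly DR-submodular function minus a $\beta$-weakly DR-supermodular function from delayed function values. Previous work charges $\mathcal O(n\sqrt{dT})$ regret for the delay, even for i.i.d. losses, where $n$ is the dimensionality, $d$ the maximum delay and $T$ the horizon. For fixed $\alpha$ and $\beta$, we determine the cost of delay in high dimension up to subpolynomial factors.

First, we attain the $(\alpha,\beta)$-approximation within error $\epsilon$ using $\epsilon^{-1-o(1)}\log n$ batches of value queries, whereas the existing subgradient method uses $\mathcal O(n/\epsilon^2)$. Second, we derive a polynomial-time bandit algorithm whose dynamic regret has delay term $n^{o(1)}\widetilde{\mathcal O}(d+\sqrt{dVT})$, where $V$ is the variation of the mean losses. Third, for every $(\alpha,\beta)\ne(1,1)$, we prove lower bounds of $\Omega(1/\epsilon)$ batches and $\Omega(\min\{T,d+\sqrt{dVT}\})$ regret. Thus delay is almost dimension-free in stationary environments, while in non-stationary environments its effect cannot be decoupled from that of bandit feedback.

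## 1 Introduction

In online nonsubmodular optimization (Lin et al. 2022), a player picks a set $S_t\subseteq[n]$ in each of $T$ rounds and pays $f_t(S_t)$. Here $f_t=\bar f_t-\underline f_t$ is an $\alpha$-weakly diminishing return (DR) submodular cost minus a $\beta$-weakly DR-supermodular revenue, as in structured sparse learning. Exact minimization is intractable, so the player is compared with the benchmark $\bar f_t/\alpha-\beta\underline f_t$ of El Halabi and Jegelka (2020).

Yang, Wan, and Zhang (2025) consider a player who sees only the value $f_t(S_t)$, after a delay. They prove regret bounds of $\mathcal O(n\bar d^{1/3}T^{2/3})$ and $\mathcal O(nT^{2/3}+n\sqrt{dT})$, where $\bar d$ is the average delay. The second bound is *decoupled*: it is a bandit term plus a delay term. They ask for a decoupled bound in terms of $\bar d$, and for a treatment of non-stationary environments. Behind both requests lies the question of how much delay really costs.

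This question has an offline core. Under delay $d$, any $d$ consecutive decisions are made without each other's feedback, so they form one batch of queries. We therefore need to know how many batches the $(\alpha,\beta)$-approximation requires. Subgradient and cutting-plane methods need a number polynomial in $n$. Accelerated convex methods do not apply, because the Lovász extension is not convex.

Our contributions, summarized in Table 1, are as follows.

- We show that $\epsilon^{-1-o(1)}\log n$ batches suffice. The algorithm sees only values of $f$, never its two parts, and loses nothing in the factors $\alpha$ and $\beta$.
- We obtain a dynamic regret bound with delay term $n^{o(1)}\widetilde{\mathcal O}(d+\sqrt{dVT})$. For i.i.d. losses, the delay term is $n^{o(1)}\widetilde{\mathcal O}(\min\{d,\sqrt{\bar dT}\})$.
- We prove nearly matching lower bounds. They show that delay and bandit feedback together can cost polynomially more than the sum of their separate costs.

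| Quantity | Source | Bound |
|---|---|---|
| batches | El Halabi and Jegelka (2020) | $\mathcal O(n/\epsilon^2)$ |
| batches, submodular $f$ | Chakrabarty et al. (2023) | $\widetilde{\mathcal O}(n^{1/3}\epsilon^{-2/3})$ |
| batches | **Theorem 1** | $\epsilon^{-1-o(1)}\log n$ |
| batches | **Theorem 3** | $\Omega(1/\epsilon)$ |
| delay term of static regret | Yang, Wan, and Zhang (2025) | $\mathcal O(n\sqrt{dT})$ |
| delay term of dynamic regret | **Theorem 2** | $n^{o(1)}\widetilde{\mathcal O}(d+\sqrt{dVT})$ |
| dynamic regret | **Theorem 3** | $\Omega(\min\{T,d+\sqrt{dVT}\})$ |

*Table 1: Results for fixed $\alpha,\beta$. The lower bounds hold for large enough $n$, and $\widetilde{\mathcal O}$ hides logarithmic factors.*

## 2 Related Work

### Submodular Optimization

Hazan and Kale (2012) introduced online submodular minimization. For additive error $\epsilon$ in the offline problem, Chakrabarty, Chen, and Khanna (2021) prove that $\widetilde\Omega(1/\epsilon)$ batches are necessary. Chakrabarty et al. (2023) achieve $\widetilde{\mathcal O}(n^{1/3}\epsilon^{-2/3})$ batches using randomized smoothing (Duchi, Bartlett, and Wainwright 2012). We use their observation that smoothing an $\ell_\infty$-Lipschitz function has only logarithmic bias. Our lower bound uses a hidden partition, as do Balkanski and Singer (2020) and Chakrabarty, Chen, and Khanna (2021), together with the staggered maximum of Nemirovski (1994).

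### Nonsubmodular Optimization

El Halabi and Jegelka (2020) obtain the $(\alpha,\beta)$-approximation by a projected subgradient method. Lin et al. (2022) and Yang, Wan, and Zhang (2025) develop its online, bandit and delayed versions.

Our algorithm instead borrows three ideas from continuous optimization:

- solving an implicit step by fixed-point iteration (Nemirovski 2004);
- averaging gradients along a step to track a nonconvex function (Cutkosky, Mehta, and Orabona 2023);
- changing coordinate weights to accelerate in $\ell_\infty$ geometry (Sherman 2017).

Lemmas 1 and 2 below take the place of the smoothness and convexity on which acceleration usually rests.

### Delayed Feedback

Wan et al. (2024) and Ryabchenko, Attias, and Roy (2026) prove decoupled static regret bounds for convex bandits. Schlisselberg, Zhang, and Mansour (2026) obtain a dimension-free cost of loss-independent delay for stochastic linear bandits. Restarting under a variation budget follows Besbes, Gur, and Zeevi (2015).

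## 3 Preliminary

### Definitions and Assumptions

Let $n\ge2$, $\alpha,\beta\in(0,1]$ and $\gamma=\min\{\alpha,\beta\}$. Write $f(i\mid A)=f(A\cup\{i\})-f(A)$. We use the assumptions of Yang, Wan, and Zhang (2025), with their bound $L$ scaled to $1$.

**Definition 1.** A function $f=\bar f-\underline f$ is *admissible* if both parts are nondecreasing and vanish at $\emptyset$, $\bar f([n])+\underline f([n])\le1$, and
$$\bar f(i\mid A)\ge\alpha\bar f(i\mid B),\qquad \underline f(i\mid B)\ge\beta\underline f(i\mid A)\qquad\text{for all }A\subseteq B,\ i\notin B.$$
Its *benchmark* is $h=\bar f/\alpha-\beta\underline f$, and $h^\star=\min_U h(U)$.

The definition gives
$$f(i\mid B)\le h(i\mid A)\qquad\text{for all }A\subseteq B,\ i\notin B.\tag{1}$$
Earlier work compares with $h(S^\star)\ge h^\star$, where $S^\star$ minimizes $f$. Our upper bounds use $h^\star$ and our lower bounds use $h(S^\star)$, so both hold under either convention.

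### Lovász Extension

Sort the coordinates of $z\in\mathbb R^n$ decreasingly, breaking ties by index. The prefixes of this order, including $\emptyset$, form the *chain* of $z$. Let $g_i(z)=f(i\mid P)$, where $P$ is the set of elements preceding $i$. The Lovász extension is $f_L(z)=\langle g(z),z\rangle$.

This function is continuous and positively homogeneous, with gradient $g(z)$ wherever the coordinates are distinct. For $z\in[0,1]^n$, it is a convex combination of the values of $f$ on the chain of $z$.

For a set function vanishing at $\emptyset$, define $\|f\|=\max_z\|g(z)\|_1$. Then
$$\max_S|f(S)|\le\|f\|\le2n\max_S|f(S)|.\tag{2}$$
An admissible $f$ has $\|f\|\le1$, so $f_L$ is $1$-Lipschitz in $\ell_\infty$. By (1), it also satisfies $\sum_{i\in U}g_i(z)\le h(U)$ for every $U$.

### Problem Setup

**Offline.** A *batch* is a collection of sets queried simultaneously. It has *error* at most $\delta$ if its answers agree with some $\tilde f$ satisfying $\tilde f(\emptyset)=0$ and $\|\tilde f-f\|\le\delta$. The function $\tilde f$ may depend on the batch.

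**Online.** The losses $f_1,\dots,f_T$ are independent random admissible functions; deterministic sequences are a special case. Their laws and the delays $d_t\ge1$ are fixed in advance. The time-stamped value $f_t(S_t)$ arrives at the end of round $t+d_t-1$.

The mean $F_t=\mathbb Ef_t$ is admissible, with benchmark $h_t$. We assume
$$\sum_{t<T}\|F_{t+1}-F_t\|\le V$$
and study the dynamic $(\alpha,\beta)$-regret
$$\mathbf{DReg}_{\alpha,\beta}(T)=\mathbb E\sum_{t=1}^T\big(f_t(S_t)-h_t^\star\big).$$
Each round contributes at most $1$. For i.i.d. losses we may take $V=0$.

We measure delay by the *backlog*
$$\hat d=1+\max_t|\{s\le t:s+d_s-1>t\}|.$$
If $m$ values are outstanding, their delays are at least $2,\dots,m+1$. Hence $\hat d\le\min\{d,\sqrt{2\bar dT}\}$.

## 4 Main Results

We first give the offline algorithm, then its online version, and finally the lower bounds.

### Minimization in Few Batches

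The algorithm moves a point $z$ with a velocity in $[0,1]^n$ and rounds its average velocity at the end. Each coordinate has a momentum $p_i$ and a mass $m_i$. The mass must dominate that coordinate's gradient. There are two obstacles.

First, even a smoothed gradient can change abruptly when $f$ is not submodular. We show that the *coordinatewise maximum* of two nearby gradients, after a small correction, still bounds $h$ from below. An abrupt change therefore improves the lower bound, and the improvement pays for the error that the change causes.

Second, large gradients can visit many coordinates over time, so the total mass need not stay bounded. We give each coordinate a counter $r_i$, designed so that increasing it lowers the smoothed objective enough to pay for more mass. Since $\bar f$ and $\underline f$ may cancel, this requires smoothing at several scales.

For $\epsilon\in(0,1]$, set
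$$q=\frac2\gamma,\quad J=\Big\lceil\sqrt{\log_q(9/\epsilon)}\Big\rceil,\quad \Lambda=\lceil\log_2n\rceil,\quad s_j=q^{(J+1)j},\quad w_j=6\Lambda s_{j+1}.$$
Draw a scale $j\in\{0,\dots,J\}$ with probability $\pi_j=\pi_0q^{-Jj}$, where $\pi_0\le1$ normalizes. Independently, draw uniform signs $\sigma_i$ and variables $\lambda_i$ with density $\frac12e^{-|\lambda|}$. Define
$$Z_i(z,r)=z_i+\sigma_i(w_j-s_jr_i)+s_j\lambda_i,\tag{3}$$
$$\Phi(z,r)=\mathbb Ef_L(Z),\qquad y(z,r)=\mathbb Eg(Z),\qquad c_i(z,r)=\mathbb E|g_i(Z)|.$$
The remaining parameters are
$$\kappa=\frac{\gamma}{200},\quad \eta=\frac{\kappa}{103},\quad K=\Big\lceil\log_2\frac1\epsilon\Big\rceil+3,\quad N=\Big\lceil\frac{50\Lambda q^{2J+1}}{\eta\epsilon}\Big\rceil,\quad R=\eta N.$$

The routine **Estimate**$(z,r,x)$ uses one batch. It draws $M$ independent points $Z(z+u\eta x,r)$, each with a fresh uniform $u\in[0,1]$, and queries their chains. It forms the corresponding vectors $g$ from the answers, and rescales to $\ell_1$ norm $1$ any vector of larger norm. It returns their average $\tilde y$ and the average $\tilde c$ of their entrywise absolute values. For failure probability $\zeta$, we take
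$$M=\big\lceil2K^2\epsilon^{-2}\big(n+\ln(2N(K+1)/\zeta)\big)\big\rceil.$$

**Algorithm 1: Batched momentum descent for nonsubmodular functions (BMD-NF)**

Initialize $z=r=p=0$ and $m_i=1/n$. Repeat the following $N$ times.

1. Let $X_i(u)=\big(1+e^{-(p_i-u)/(72m_i)}\big)^{-1}$ and $x_i^0=X_i(0)$.
2. For $k=0,\dots,K$, compute $(\tilde y^k,\tilde c^k)=\textbf{Estimate}(z,r,x^k)$ and set $x_i^{k+1}=X_i\big(\operatorname{clip}_{[-m_i,m_i]}\tilde y_i^k\big)$.
3. Let $\bar c_i=\max_k\tilde c_i^k$ and $H=\{i:\bar c_i>m_i\}$. For $1\le k\le K$, let $E_k=\sum_{i\notin H}x_i^0|\tilde y_i^k-\tilde y_i^{k-1}|$.
4. Choose $k\in\{1,\dots,K-1\}$ with $E_k\le2E_{k+1}+\epsilon$, and set
$$v_i=\max\{\tilde y_i^k,\tilde y_i^{k+1}\}-2\eta\bar c_i|x_i^{k+1}-x_i^k|.$$
5. Let $k'\in\{k,k+1\}$ minimize $\langle x^{k'},\tilde y^{k'}\rangle$. Update $z\leftarrow z+\eta x^{k'}$ and $p\leftarrow p-v$.
6. For $i\in H$, update $m_i\leftarrow2\bar c_i$ and $r_i\leftarrow r_i+1$.

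Finally, query the chain of $z$ and return the set with the smallest answer.

**Theorem 1.** *For every admissible $f$, BMD-NF uses*
$$\mathcal O\left(\frac{\log n\,\log(2/\epsilon)}{\gamma^4\,\epsilon}\exp\Big(2\sqrt{\ln(9/\epsilon)\ln(2/\gamma)}\Big)\right)$$
*batches of $\widetilde{\mathcal O}(n^2/\epsilon^2)$ queries. With probability at least $1-\zeta$, its output satisfies*
$$f(S)\le\min_{U\subseteq[n]}\Big(\tfrac1\alpha\bar f(U)-\beta\underline f(U)\Big)+\mathcal O\big(\epsilon+\delta\log(2/\epsilon)\big),$$
*where $\delta$ is the largest error of a batch. The implied constants are absolute.*

**Remark 1.** For fixed $\alpha,\beta$, the number of batches is $\epsilon^{-1-o(1)}\log n$. The running time is polynomial in $n$, $1/\epsilon$, $1/\gamma$ and $\log(1/\zeta)$. The algorithm does not need to know $\delta$. Any positive lower bound on $\min\{\alpha,\beta\}$ can serve as $\gamma$ without weakening the benchmark.

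### Dynamic Regret with Delayed Bandit Feedback

Let Solver$(\epsilon)$ be BMD-NF when $\epsilon\ge1/n$, and otherwise the cutting-plane method of Lemma 4. In both cases the failure probability is $1/T$. Let $B_\epsilon$ and $Q_\epsilon$ bound its number of batches and its batch size. Set
$$\epsilon_*=\max\big\{(\hat dV/T)^{1/2},\ (n^7V/T)^{1/4},\ (n^7/T)^{1/3}\big\}.$$

**Algorithm 2: Delayed BMD-NF (DBMD-NF)**

If $\epsilon_*\ge1$, always play $\emptyset$. Otherwise, in stage $j=1,2,\dots$, run Solver$(\epsilon)$ with $\epsilon=\epsilon_j=\max\{2^{-j},\epsilon_*\}$. Answer each batch $\mathcal Q$ as follows.

1. Use the next $\hat d+\lceil CQ_\epsilon n^2\epsilon^{-3}\ln(2Q_\epsilon B_\epsilon T)\rceil$ rounds, where $C$ is a large absolute constant.
2. In each of these rounds, with probability $\epsilon$, explore a uniformly random member of $\mathcal Q$. Otherwise play the output of the previous stage, or $\emptyset$ in the first stage.
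3. Let $I$ be the rounds of this window whose feedback has arrived by its end. Answer $S\in\mathcal Q$ with
$$\frac{|\mathcal Q|}{\epsilon|I|}\sum_{t\in I}\mathbf 1(S\text{ was explored in round }t)\,f_t(S).$$

**Theorem 2.** *Given $T$, $V$, $\hat d$ and $\gamma$, DBMD-NF runs in polynomial time and ensures*
$$\mathbf{DReg}_{\alpha,\beta}(T)\le\rho\Big(\hat d+\sqrt{\hat dVT}+n^{7/3}T^{2/3}+n^{7/4}V^{1/4}T^{3/4}\Big),$$
*where $\rho=\mathcal O\big(\gamma^{-4}e^{2\sqrt{\ln(9n)\ln(2/\gamma)}}\log^{\mathcal O(1)}(nT/\gamma)\big)$. For fixed $\alpha,\beta$, we have $\rho=n^{o(1)}\log^{\mathcal O(1)}(2T)$.*

**Remark 2.** For i.i.d. losses, the delay term is $\mathcal O(\rho\min\{d,\sqrt{\bar dT}\})$. It is decoupled, is controlled by the average delay, and has no polynomial dependence on $n$. The last two terms do not involve the delay. We have not optimized them, and their dependence on $n$ is worse than in Yang, Wan, and Zhang (2025).

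### Lower Bounds and the Failure of Decoupling

**Theorem 3.** *Let $(\alpha,\beta)\ne(1,1)$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, for which the following hold.*

*(a) Let $n\ge Ck^6\ln(2kQ)$. For every randomized algorithm using fewer than $k$ batches of at most $Q$ exact queries, there is an admissible $f$ such that $\mathbb Ef(S)\ge h(S^\star)+c/k$ for every minimizer $S^\star$ of $f$.*

*(b) Let all delays equal $d\le T$, let $V\ge0$, and let $n\ge C(T/d)^6\ln(2T)$. For every bandit algorithm, there is a deterministic admissible sequence of variation at most $V$ such that*
$$\mathbf{DReg}_{\alpha,\beta}(T)\ge c\min\{T,\ d+\sqrt{dVT}\}.$$
*This remains true when $h_t^\star$ is replaced by the value of $h_t$ at a minimizer of $f_t$.*

**Example 1.** Let $b\to\infty$, and take $n=b^7$, $d=n^8$, $T=bd$ and $V=1$, with deterministic losses.

- With delay alone, the whole function $f_{t-d}$ is known in round $t$. Playing its minimizer has regret at most $d+2dV=\mathcal O(d)$.
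- With bandit feedback alone, Theorem 2 with $\hat d=1$ gives regret $\mathcal O(d)$.
- With both, Theorems 2 and 3 show that the minimax regret is $d\,b^{1/2+o(1)}$.

Hence no algorithm can decouple the two effects in non-stationary environments.

## 5 Theoretical Analysis

### Properties of the Smoothing

The coordinates of $Z$ are almost surely distinct and $f_L$ is Lipschitz. By dominated convergence, $\Phi$ is continuously differentiable and can be differentiated under the expectation. In particular, $\nabla_z\Phi=y$.

For $r\in[0,\Lambda]^n$, the bound $\mathbb E\|\lambda\|_\infty\le1+\ln n$ gives
$$|\Phi(z,r)-f_L(z)|\le\mathbb E\|Z-z\|_\infty\le2\sum_j\pi_jw_j\le W:=24\Lambda q^{2J+1}.\tag{4}$$
Since $q^{J^2}\ge9/\epsilon$, we also have
$$R\le51\Lambda q^{2J+1}/\epsilon\le6\Lambda q^{(J+1)^2}=w_J.\tag{5}$$

The first lemma concerns the maximum of two gradients.

**Lemma 1.** *If $\|z-z'\|_\infty\le1$, then for every $r$ and $U$,*
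$$\sum_{i\in U}\ \max_{u\in\{z,z'\}}\big[y_i(u,r)-2|z_i-z_i'|\,c_i(u,r)\big]\le h(U).$$

*Proof.* Use the same randomness in (3) for all points. Let $Y=Z(z\wedge z',r)$, where $\wedge$ is the coordinatewise minimum. For $i\in U$, put
$$b_i=\mathbb E\,h\big(i\mid\{l\in U:Y_l>Y_i\}\big).$$
By telescoping, $\sum_{i\in U}b_i=h(U)$.

Fix $i\in U$ and $u\in\{z,z'\}$. Obtain $\hat u$ from $u$ by lowering coordinate $i$ to $\min\{z_i,z_i'\}$. Then $Z_i(\hat u,r)=Y_i$ and $Z_l(\hat u,r)\ge Y_l$ for all $l$. By (1), $y_i(\hat u,r)\le b_i$.

Lowering coordinate $i$ by $t\le1$ amounts to shifting $\lambda_i$ by $t/s_j\le t$. This multiplies its density by a factor that differs from $1$ by at most $e^t-1\le2t$. Therefore
$$y_i(u,r)-2|z_i-z_i'|c_i(u,r)\le y_i(\hat u,r)\le b_i.$$
Maximize over $u$ and sum over $i\in U$. ∎

The second lemma shows that raising a counter lowers $\Phi$ in proportion to the gradient size, up to a fixed exceptional vector.

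**Lemma 2.** *There is a vector $\nu\ge0$ with $\|\nu\|_1\le q^{J+2}$ such that*
$$-\partial_{r_i}\Phi(z,r)\ge\kappa\,c_i(z',r')-\nu_i$$
*whenever $z\in[0,R]^n$, $r\in[0,\Lambda]^n$, $\|z-z'\|_\infty\le1$ and $\|r-r'\|_\infty\le1$.*

*Proof.* Fix $i$. Let $P_\pm^j$ be the set of elements preceding $i$ in $Z(z,r)$ when the scale is $j$ and $\sigma_i=\pm1$. All these sets use the same $\lambda$ and the same signs $\sigma_l$ for $l\ne i$. Put
$$A_j=\tfrac12\mathbb E\big[\bar f(i\mid P_+^j)+\underline f(i\mid P_-^j)\big],\qquad B_j=\tfrac12\mathbb E\big[\underline f(i\mid P_+^j)+\bar f(i\mid P_-^j)\big].$$
Let $A=\sum_jq^jA_j$ and $B=\sum_jq^jB_j$. Since $\pi_js_j=\pi_0q^j$,
$$-\partial_{r_i}\Phi(z,r)=\pi_0(A-B).\tag{6}$$

*Consecutive scales.* The event $\|\lambda\|_\infty\le2\Lambda$ fails with probability at most $1/n$. On this event, at scale $j$,
$$\big|Z_l-Z_i-(z_l-z_i)-(\sigma_l-\sigma_i)w_j\big|\le6\Lambda s_j.\tag{7}$$
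Passing from scale $j$ with $\sigma_i=1$ to scale $j+1$ with $\sigma_i=-1$ increases $(\sigma_l-\sigma_i)w_j$ by at least $2w_j$. The two errors in (7) total at most $12\Lambda s_{j+1}=2w_j$. Hence $P_+^j\subseteq P_-^{j+1}$, and symmetrically $P_+^{j+1}\subseteq P_-^j$. The marginals of both parts lie in $[0,1]$, so Definition 1 gives
$$B_j\le A_{j+1}/\gamma+1/n\qquad(j<J).\tag{8}$$

*The largest scale.* Let $\Sigma=\{l\ne i:\sigma_l=1\}$. On the same event, (5) and (7) give $P_+^J\subseteq\Sigma\subseteq P_-^J$. Thus
$$B_J\le\chi_i/\gamma+1/n,\qquad\chi_i:=\tfrac12\mathbb E\big[\bar f(i\mid\Sigma)+\underline f(i\mid\Sigma)\big].\tag{9}$$
The number $\chi_i$ does not depend on $z$ or $r$.

To bound $\sum_i\chi_i$, order the elements by independent uniform times in $[0,1]$, and realize $\Sigma$ as the elements other than $i$ with time below $1/2$. If the time of $i$ is below $1/2$, its predecessor set $P_i$ is contained in $\Sigma$. Otherwise $P_i$ contains $\Sigma$. Each case has probability $1/2$, independently of $\Sigma$. Hence
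$$\chi_i\le\gamma^{-1}\mathbb E\big[\bar f(i\mid P_i)+\underline f(i\mid P_i)\big],$$
and telescoping gives $\sum_i\chi_i\le1/\gamma$.

*Summing over scales.* Set $\nu_i=\frac43q^J(\chi_i/\gamma+2/n)$, so that $\|\nu\|_1\le4q^J/\gamma^2=q^{J+2}$. Because $q=2/\gamma$, (8) and (9) imply $B\le A/2+\frac34\nu_i$. Equivalently, $A-B\ge(A+B)/3-\nu_i$. With (6) and $\pi_j\le\pi_0q^j$, this yields
$$-\partial_{r_i}\Phi(z,r)\ge\tfrac13\Gamma_i(z,r)-\nu_i,\qquad\Gamma_i(z,r):=\sum_j\pi_j(A_j+B_j).$$
Here $\Gamma_i(z,r)=\mathbb E[\bar f(i\mid P)+\underline f(i\mid P)]$, where $P$ is the predecessor set of $i$ in $Z(z,r)$.

*Nearby points.* At scale $j$, each difference $Z_l-Z_i$ changes by at most $4s_j$ between $(z,r)$ and $(z',r')$. Replacing $\lambda_i$ by $\lambda_i+4$ at $(z,r)$ therefore gives a predecessor set contained in the one at $(z',r')$. Replacing it by $\lambda_i-4$ gives a superset. Each shift changes the density by a factor of at most $e^4$.

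Using the first shift for $\bar f$ and the second for $\underline f$, we obtain
$$c_i(z',r')\le\Gamma_i(z',r')\le(e^4/\gamma)\,\Gamma_i(z,r).$$
The lemma follows from $3e^4<200$. ∎

### Proof of Theorem 1

**The algorithm is well defined.** The estimates always satisfy $|\tilde y_i^k|\le\tilde c_i^k$ and $\|\tilde c^k\|_1\le1$, so $E_1\le2$. If Step 4 had no valid index, we would have $E_1>2^{K-2}\epsilon\ge2$, a contradiction.

A coordinate enters $H$ only while $m_i<1$, and its mass then at least doubles. Hence $r\in[0,\Lambda]^n$ throughout. Also $z\in[0,R]^n$ throughout.

**Estimation error.** Within an iteration, define
$$y^k=\int_0^1y(z+u\eta x^k,r)\,du,\qquad c^k=\int_0^1c(z+u\eta x^k,r)\,du.$$
Consider the mean of $M$ i.i.d. vectors in the unit $\ell_1$ ball. By Hoeffding's inequality and a union bound over sign vectors, its $\ell_1$ deviation exceeds $t$ with probability at most $2^ne^{-Mt^2/2}$. We apply this to the exact chain vectors of $f$ and their absolute values, conditionally on the past.

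Inexact answers and rescaling change each vector by at most $2\delta$. Thus, with probability at least $1-\zeta$, all estimates satisfy
$$\|\tilde y^k-y^k\|_1,\ \|\tilde c^k-c^k\|_1\le\Delta:=2\delta+\epsilon/K.\tag{10}$$
We work on this event.

**The vector $v$ bounds the benchmark.** Apply Lemma 1 to $z+u\eta x^k$ and $z+u\eta x^{k+1}$, and integrate over $u$. This gives
$$\sum_{i\in U}\max_{l\in\{k,k+1\}}\big[y_i^l-2\eta|x_i^{k+1}-x_i^k|\,c_i^l\big]\le h(U).$$
Since $\bar c_i\ge\tilde c_i^l$ and $2\eta\le1$, (10) yields
$$\sum_{i\in U}v_i\le h(U)+4\Delta\qquad\text{for every }U.\tag{11}$$

**The energy.** Define
$$\Psi(p,m)=72m\ln\big(1+e^{p/(72m)}\big),\qquad \mathcal E=\Phi(z,r)+\eta\sum_i\Psi(p_i,m_i).$$
The function $\Psi$ is convex and $1$-Lipschitz in $p$, and $\Psi\ge\max\{p,0\}$. Its derivative in $m$ is $72$ times a binary entropy, so it lies in $[0,50]$. Moreover, $X_i(u)=\partial_p\Psi(p_i-u,m_i)$.

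**Lemma 3.** *One iteration increases $\mathcal E$ by at most $\eta\big(\epsilon+104(K+1)\Delta\big)+\sum_{i\in H}\nu_i$.*

*Proof.* Moving $z$ changes $\Phi$ by
$$\eta\langle x^{k'},y^{k'}\rangle\le\tfrac\eta2\big(\langle x^k,\tilde y^k\rangle+\langle x^{k+1},\tilde y^{k+1}\rangle\big)+\eta\Delta.$$
Let $m_i'$ be the new mass. All updates other than that of $r$ therefore increase $\mathcal E$ by at most $\eta\Delta+\eta\sum_iD_i$, where
$$D_i=\tfrac12\big(x_i^k\tilde y_i^k+x_i^{k+1}\tilde y_i^{k+1}\big)+\Psi(p_i-v_i,m_i')-\Psi(p_i,m_i).$$

*Coordinates outside $H$.* Drop the index $i$. Here $m'=m$ and no clipping occurs, so $x^k=X(\tilde y^{k-1})$ and $x^{k+1}=X(\tilde y^k)$. Since $|(\ln X)'|\le1/(72m)$, on $[-2m,2m]$ we have
$$x^0/2\le X\le2x^0,\qquad|X'|\le x^0/(36m).$$
Put
$$a=|\tilde y^k-\tilde y^{k-1}|,\qquad b=|\tilde y^{k+1}-\tilde y^k|,\qquad\omega=2\eta\bar c\,|x^{k+1}-x^k|\le x^0a/36.$$
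Then $v=\frac12(\tilde y^k+\tilde y^{k+1})+\frac b2-\omega$ and $|v|\le2m$. Both $\tilde y^{k-1}$ and $\tilde y^k$ lie within $2a+b$ of $v$.

Convexity gives $\Psi(p-v,m)-\Psi(p,m)\le-X(v)v$. Consequently,
$$\begin{aligned}D&\le\tfrac12\big(x^k-X(v)\big)\tilde y^k+\tfrac12\big(x^{k+1}-X(v)\big)\tilde y^{k+1}-\tfrac b2X(v)+\omega\\&\le x^0\Big(\frac{2a+b}{36}-\frac b4+\frac a{36}\Big)=\frac{x^0(3a-8b)}{36}.\end{aligned}$$
By the choice of $k$, we get $\sum_{i\notin H}D_i\le(3E_k-8E_{k+1})/36\le\epsilon$.

*Coordinates in $H$.* Here $|v_i|\le2\bar c_i$ and $0\le m_i'-m_i\le2\bar c_i$. So $D_i\le103\bar c_i$, that is, $\eta D_i\le\kappa\bar c_i$.

*The counters.* The new position $z^+$ is within $\ell_\infty$ distance $1$ of every point $z+u\eta x^l$ with $u\in[0,1]$ and $0\le l\le K$. Integrating Lemma 2 along the segment from $r$ to $r+\mathbf 1_H$, and then using (10), gives
$$\begin{aligned}\Phi(z^+,r+\mathbf 1_H)-\Phi(z^+,r)&\le\sum_{i\in H}\big(\nu_i-\kappa\max_lc_i^l\big)\\&\le\sum_{i\in H}(\nu_i-\kappa\bar c_i)+\kappa(K+1)\Delta.\end{aligned}$$
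The terms $\kappa\bar c_i$ cancel. Since $\kappa=103\eta$, the lemma follows. ∎

**Conclusion.** Initially, $\mathcal E\le W+50\eta\le W+1$ by (4). Each coordinate belongs to $H$ at most $\Lambda$ times. By Lemma 3, the final energy satisfies
$$\mathcal E\le W+1+R\big(\epsilon+104(K+1)\Delta\big)+\Lambda q^{J+2}.$$
On the other hand, for a minimizer $U$ of $h$, (4) and (11) give
$$\mathcal E\ge f_L(z)-W+\eta\sum_{i\in U}p_i\ge f_L(z)-W-R(h^\star+4\Delta).$$
We have $2W+1+\Lambda q^{J+2}\le50\Lambda q^{2J+1}\le R\epsilon$. Dividing by $R$ therefore yields
$$f_L(z/R)\le h^\star+2\epsilon+\mathcal O(K\Delta)=h^\star+\mathcal O(\epsilon+K\delta).$$
Since $z/R\in[0,1]^n$, some set in its chain has value at most $f_L(z/R)$. Choosing the smallest answer loses at most $2\delta$.

The algorithm uses $N(K+1)+1$ batches of at most $(n+1)M$ queries. The stated count follows from $N=\mathcal O(\Lambda q^{2J+2}/\epsilon)$ and $q^J\le q\exp\big(\sqrt{\ln(9/\epsilon)\ln q}\big)$. ∎

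### Proof of Theorem 2

For very small $\epsilon$, we use a standard cutting-plane argument. It relies on the following result of Bertsimas and Vempala (2004). Given a full-dimensional polytope, one can find in randomized polynomial time a point of it such that every halfspace with this point on its boundary contains at most $2/3$ of the volume. The failure probability can be any inverse polynomial.

**Lemma 4.** *A polynomial-time algorithm with $\mathcal O(n\log(2/\epsilon))$ batches of $n+1$ queries returns, with probability at least $1-1/T$, a set with $f(S)\le h^\star+\epsilon+3\delta$.*

*Proof.* Start from $[0,1]^n$. Repeatedly find a point $x$ as above, query its chain to obtain $\tilde g$, and keep the halfspace $\{w:\langle\tilde g,w-x\rangle\le0\}$. Stop if $\tilde g=0$.

Let $U$ minimize $h$. If we never stop early, the volume falls below $\epsilon^n$ within the stated number of batches. In either case, some queried $x$ and some $w\in(1-\epsilon)\mathbf 1_U+\epsilon[0,1]^n$ satisfy $\langle\tilde g,x-w\rangle\le0$. Then
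$$f_L(x)=\langle g(x),x\rangle\le\langle g(x),w\rangle+\delta\le h(U)+\epsilon+\delta.$$
Returning the queried set with the smallest answer loses at most $2\delta$ more. ∎

If $\epsilon_*\ge1$, the claimed bound is at least $T$ and holds trivially. So assume $\epsilon_*<1$. Below, $\rho$ may absorb further logarithmic factors from line to line.

Theorem 1 and Lemma 4 give $B_\epsilon\le\rho\min\{1/\epsilon,n\}$ and $Q_\epsilon=\widetilde{\mathcal O}(n^4)$. Stage $j$ therefore has length
$$T_j\le\rho\big(\hat d/\epsilon_j+n^7/\epsilon_j^3\big).\tag{12}$$

Condition on the history before a window and on its queries. The set $I$ is then fixed, and it omits fewer than $\hat d$ rounds of the window. Each answer is an average of $|I|$ independent terms whose magnitudes and second moments are at most $Q_\epsilon/\epsilon$. Its mean is $|I|^{-1}\sum_{t\in I}F_t(S)$. By Bernstein's inequality, with probability at least $1-1/T$, all answers in a stage are within $\epsilon/(2n)$ of their means.

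Let $V_j$ be the variation over stages $j-1$ and $j$ together, so that $\sum_jV_j\le2V$. Fix a round $t$ in stage $j\ge2$. On the event above, (2) shows that every batch of stage $j-1$ has error at most $\epsilon_{j-1}+V_j$ with respect to $F_t$.

Apply the solver's guarantee to $F_t$. After adding the exploration and failure probabilities, round $t$ has expected regret $\mathcal O((\epsilon_j+V_j)\log(2T))$. The same bound holds in stage $1$, because $\epsilon_1\ge1/2$.

Stages with $\epsilon_j=\epsilon_*$ contribute at most $\epsilon_*T$ to $\sum_jT_j\epsilon_j$, and there are $\mathcal O(\log T)$ other stages. By (12),
$$\mathbf{DReg}_{\alpha,\beta}(T)\le\rho\Big(\epsilon_*T+\hat d+\frac{n^7}{\epsilon_*^2}+\frac{\hat dV}{\epsilon_*}+\frac{n^7V}{\epsilon_*^3}\Big).$$
Each of the last three terms is at most $\epsilon_*T$. Substituting the definition of $\epsilon_*$ proves the theorem. ∎

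### Proof of Theorem 3

**Construction.** Let $a=(1-\gamma)/(8k)$ and $\tau=\alpha\beta a/(20k)$. Assign each element independently to $G_0$ with probability $1/2$, and to each of $G_1,\dots,G_k$ with probability $1/(2k)$. Define
$$\theta_j(S)=\frac{2k}{n}|S\cap G_j|,\qquad\phi_t(S)=\operatorname{clip}_{[0,1]}\max_{1\le j\le t}\big(\theta_j(S)-j\tau\big),$$
$$f(S)=a\big(\phi_k(S)-|S|/n\big).$$
Both $\phi_k$ and $|S|/n$ are nondecreasing with values in $[0,1]$, so $\|f\|\le2a$.

Let $\mu(S)=|S\setminus G_0|/(4n)$, and decompose $f$ as
$$(\bar f,\underline f)=\begin{cases}\big(\mu+a\phi_k,\ \ \mu+a|S|/n\big)&\text{if }\gamma=\alpha,\\ \big(\mu,\ \ \mu+a|S|/n-a\phi_k\big)&\text{otherwise.}\end{cases}$$
The marginals of $a\phi_k$ vanish on $G_0$ and lie in $[0,(1-\gamma)/(4n)]$ elsewhere. In each case, one part is modular. The other has nonnegative marginals, and each marginal of an element is at least $\gamma$ times any other marginal of that element. Also $\bar f+\underline f\le\frac12+2a\le1$. Hence $f$ is admissible.

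**The benchmark is negative.** Except with probability $e^{-n/18}$, we have $|G_0|\ge n/3$, and so $f(G_0)\le-a/3$.

Let $S^\star$ minimize $f$, and put $u=|S^\star\setminus G_0|/n$. From $f(S^\star)\le f(G_0)$ we get $\phi_k(S^\star)\le u<1$. The upper clipping is therefore inactive, and
$$u=\frac1{2k}\sum_{j=1}^k\theta_j(S^\star)\le\frac{\phi_k(S^\star)+k\tau}{2}.$$
It follows that $\phi_k(S^\star)\le u\le k\tau$. Thus $\bar f(S^\star)\le k\tau$, while $\underline f(S^\star)\ge-f(S^\star)\ge a/3$. We conclude that
$$h(S^\star)\le\beta a/20-\beta a/3.\tag{13}$$

**Each batch reveals at most one group.** For $0\le t<k$, let
$$\bar\theta_t(S)=\frac{|S\setminus(G_1\cup\dots\cup G_t)|}{n(1-t/(2k))}.$$
Call $S$ *$t$-balanced* if $|\theta_j(S)-\bar\theta_t(S)|\le\tau/2$ for all $j>t$. For such a set, $\phi_k(S)=\phi_{t+1}(S)$. Moreover,
$$\frac{|S|}n=\frac1{2k}\sum_{j=1}^t\theta_j(S)+\Big(1-\frac t{2k}\Big)\bar\theta_t(S)\le\max_{j\le t+1}\theta_j(S)+\frac\tau2.$$
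Therefore
$$f(S)\ge-2ak\tau\ge-\beta a/20.\tag{14}$$

Fix the algorithm's random bits, and consider a modified run in which batch $t+1$ is answered using $\phi_{t+1}$ in place of $\phi_k$. The queries of batch $t+1$ then depend only on $G_1,\dots,G_t$. Given these groups, $\theta_j(S)$ has mean $\bar\theta_t(S)$ for every $j>t$.

By Hoeffding's inequality, every query of batch $t+1$ is $t$-balanced, for all $t<k$, except with probability $2k^2Q\exp(-n\tau^2/(8k^2))$. On this event, the modified and true runs coincide by induction.

Since $\tau=\Theta(k^{-2})$, a large enough $C$ makes the two failure probabilities sum to at most $\alpha\beta a/100$. Outside the failure events, (13) and (14) give $f(S)-h(S^\star)\ge\beta a/5$ for every minimizer $S^\star$. This difference is always at least $-2/\alpha$. Hence each query $S$ in the first $k$ batches satisfies
$$\mathbb E\Big[f(S)-\max_{S^\star\in\arg\min f}h(S^\star)\Big]\ge\beta a/6.\tag{15}$$

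**Part (a).** Treat the output as a query in batch $k$, apply (15), and fix the partition by averaging.

**Part (b).** Let $k=\lceil\min\{T/d,\sqrt{T/(dV)}\}\rceil$, where the square root is infinite if $V=0$. Split time into epochs of $kd$ rounds, and use an independent copy of $f$ in each epoch.

If $k\ge T/d$, there is only one epoch and the variation is zero. Otherwise $k\ge\sqrt{T/(dV)}$, and the variation is at most $4aT/(kd)\le T/(2k^2d)\le V$.

Split each epoch into blocks of $d$ rounds. No feedback from a block can be used within that block, and earlier epochs are independent of the current function. The blocks are therefore batches with $Q=d$. Since $k\le2T/d$, the assumption on $n$ lets us apply (15) in every round. The expected regret is at least
$$\frac{\beta aT}{6}=\frac{\beta(1-\gamma)T}{48k}\ge c\min\{T,\ d+\sqrt{dVT}\}.$$
Averaging fixes a deterministic sequence with this regret. ∎

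## 6 Conclusion and Future Work

For fixed $(\alpha,\beta)\ne(1,1)$ and large $n$, the $(\alpha,\beta)$-approximation takes $1/\epsilon$ batches, up to a factor $\epsilon^{-o(1)}\log n$. In high dimension, when delay dominates, the minimax dynamic regret is $\min\{T,d+\sqrt{dVT}\}$ up to $n^{o(1)}$ and logarithmic factors. The term $\sqrt{dVT}$ comes from the interaction of delay with bandit feedback.

Three questions remain open. The first is whether the factor $\epsilon^{-o(1)}$ can be made polylogarithmic; it arises from the loss of $1/\gamma$ between consecutive scales in (8). The second is whether our delay term can be combined with optimal delay-free terms. The third is whether prior knowledge of $V$ and $\hat d$ can be removed.

## References

- Balkanski, E.; and Singer, Y. 2020. A lower bound for parallel submodular minimization. *STOC*.
- Bertsimas, D.; and Vempala, S. 2004. Solving convex programs by random walks. *Journal of the ACM*.
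- Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research*.
- Chakrabarty, D.; Chen, Y.; and Khanna, S. 2021. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.
- Chakrabarty, D.; Graur, A.; Jiang, H.; and Sidford, A. 2023. Parallel submodular function minimization. arXiv:2309.04643.
- Cutkosky, A.; Mehta, H.; and Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Duchi, J.; Bartlett, P.; and Wainwright, M. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*.
- El Halabi, M.; and Jegelka, S. 2020. Optimal approximation for unconstrained non-submodular minimization. *ICML*.
- Hazan, E.; and Kale, S. 2012. Online submodular minimization. *JMLR*.
- Lin, T.; Pacchiano, A.; Yu, Y.; and Jordan, M. 2022. Online nonsubmodular minimization with delayed costs: From full information to bandit feedback. *ICML*.
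- Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
- Nemirovski, A. 2004. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*.
- Ryabchenko, A.; Attias, I.; and Roy, D. M. 2026. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.
- Schlisselberg, O.; Zhang, M.; and Mansour, Y. 2026. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.
- Wan, Y.; Yao, C.; Song, M.; and Zhang, L. 2024. Improved regret for bandit convex optimization with delayed feedback. *NeurIPS*.
- Yang, S.; Wan, Y.; and Zhang, L. 2025. Online nonsubmodular optimization with delayed feedback in the bandit setting. *AAAI*. arXiv:2508.00523.
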